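# An Arithmetic Obstruction to Undersmoothing Kernel Entropy Estimators

Claude

*Autonomous unpublished manuscript*

***Abstract*—Paninski and Yajima showed that the smoothed entropy of an arbitrary distribution on an interval can be estimated from $N$ samples by integrating a function of a step-kernel density estimate, even when the kernel width $w$ is of order $1/N$. We determine which even, compactly supported, piecewise analytic kernels can replace the step. They are exactly the staircases whose distinct nonzero heights are linearly independent over the rationals. For every other kernel in this class, and $1\le Nw\le N^{1/3}$, no choice of the function reduces the worst case error below the order $1/(Nw)$ of the plug-in estimator. An analogous obstruction holds for the Gaussian kernel in dimension two and higher. In contrast, a Baire-typical even continuous kernel on a fixed interval does as well as the step.**

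***Index Terms*—Bias, distribution-free bounds, entropy estimation, kernel shape, Poisson mixtures.**

## I. Introduction

A familiar way to estimate differential entropy is to form a kernel density estimate $\hat p$ and integrate $-\hat p\log\hat p$; see [2]. Paninski and Yajima [12], building on [11], proposed to integrate an optimized function $g(\hat p)$ instead. They proved that this estimates the smoothed entropy consistently, uniformly over all distributions on an interval, at widths too small for $\hat p$ itself to be consistent. They define the estimator and bound its variance for a general kernel, but treat the bias only for the step kernel. Is this restriction merely a convenience?

Later work suggests that it might be. For discrete distributions, optimal bias correction gains a logarithmic factor over the plug-in estimator [14], [15], [7]. Han, Jiao, Weissman, and Wu [6] obtained the corresponding gain over Lipschitz balls with general compactly supported kernels. Their estimator uses $U$-statistics of the individual kernel weights, which, as they note, become functions of a count for the step kernel. They also proved that the plug-in choice of $g$ is suboptimal over those balls. Goldfeld *et al.* [4] bounded the risk and bias of the plug-in choice under Gaussian smoothing. We know of no earlier lower bound that covers every $g$ and distinguishes one kernel from another.

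We show that the restriction is essential. Among even, compactly supported, piecewise analytic kernels, the logarithmic gain is available through $g(\hat p)$ precisely for staircases with rationally independent heights. For all the others, optimizing $g$ gains at most a constant factor when $1\le Nw\le N^{1/3}$ (Theorem 7). To prove this we construct two priors with different entropies under which $\hat p(s)$ has exactly the same law, at every point $s$. Section III applies the method to standard kernels, typical continuous kernels, and the Gaussian kernel in dimension at least two.

## II. Main Results

Let $x_1,\dots,x_N$ be i.i.d. from a probability measure $p$ on $\mathcal X=[0,1]^d$. A *kernel* is a Borel probability density with $k(x)\le Ce^{-|x|^2/2}$; this includes all bounded, compactly supported densities. Write $k_w(x)=w^{-d}k(x/w)$ and $h(u)=-u\log u$. For $f\ge0$, not necessarily normalized, write $H(f)=\int h(f)$. The estimators of [12] are

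$$\hat H_g=\int_{\mathbb R^d} g(\hat p(s))\,ds,\qquad \hat p(s)=\frac1N\sum_{j=1}^N k_w(s-x_j).$$

We allow any Borel $g$ for which $\int|g(\hat p)|$ is a bounded function of the sample. Both $g$ and this bound may depend arbitrarily on $N$ and $w$. The quantity of interest is

$$R_k(N,w)=\inf_g\sup_p\left[E_p\big(\hat H_g-H(p*k_w)\big)^2\right]^{1/2}.$$

Throughout, we assume

$$\lambda\equiv Nw^d\le N^{1/3}$$

and that $N$ exceeds a constant depending on $k$. The positive constants $c,C$ depend only on $k$.

In the proofs we dilate space so that the kernel is $k$ and $\mathcal X=[0,1/w]^d$. This shifts the entropy by a constant, which a linear term in $g$ absorbs. We also use the bounded-difference inequality [3, Ch. 9]: if changing one sample changes a statistic by at most $\delta$, its variance is at most $N\delta^2/4$.

The benchmark is the plug-in estimator, whose analysis is standard (compare [1], [4], [6]).

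*Lemma 1 (Plug-In Bound):* For every kernel, $R_k(N,w)\le C/\lambda$, and $g=h$ achieves this bound.

*Proof:* Let $f=p*k$. Where $f(s)>0$, Jensen's inequality and $\log u\le u-1$ give

$$0\le h(f(s))-Eh(\hat p(s))\le\frac{\operatorname{Var}\hat p(s)}{f(s)}\le\frac1N\sup_{x\in\mathcal X}k(s-x).$$

The right side integrates to at most $C/\lambda$.

Next, $\hat p$ is a mixture of one translate of $k$, with weight $1/N$, and the estimate built from the other samples. Its entropy exceeds the weighted average of their entropies by an amount between $0$ and $\log(eN)/N$. Hence one sample affects $\hat H_h$ by at most $\log(eN)/N$, and the standard deviation is $O(1/\lambda)$. ∎

To improve on this we need an approximation of the kind developed in [15], [7]. We include a short proof, which starts from Grassberger's digamma correction [5].

*Lemma 2 (Binomial Approximation):* There is a function $a$ on $\{0,\dots,N\}$, with $a(0)=0$, such that

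$$\sup_{0\le u\le1}|E\,a(\operatorname{Bin}(N,u))-h(u)|\le\frac{C}{N\log N},\qquad \max_j|a(j+1)-a(j)|\le CN^{-0.9}.$$

*Proof:* Let $Z$ be Poisson with mean $y$, and let $\psi$ be the digamma function, with $0\psi(0)=0$. Then

$$E[Z\psi(Z)]=yE\psi(Z+1)=y\log y+e^{-y}\int_0^\infty\frac{y}{y+x}e^{-x}dx,$$

as follows by integrating $\frac{d}{dy}E\psi(Z+1)=(1-e^{-y})/y$.

Put $K=\lfloor(\log N)/12\rfloor$. The Laguerre polynomial $L(y)=\sum_j\binom Kj(-2y)^j/j!$ satisfies $|L(y)|\le e^y$ for $y\ge0$ [13, (7.21.3)]. Its first three terms give $L(-x)\ge(1+(K-1)x)^2$ for $x\ge0$. Define the polynomial

$$\sum_{i=1}^Kq_iy^i=\int_0^\infty\frac{y}{y+x}\left(1-\frac{L(y)}{L(-x)}\right)e^{-x}dx.$$

Expanding the divided difference and using $L(-x)\ge1$, we find

$$i!\,|q_i|\le\sum_{j\ge i}\binom Kj2^j\frac{i!(j-i)!}{j!}\le3^K.$$

Set $\varphi(j)=j!q_j-j\psi(j)$, with $q_j=0$ outside $1\le j\le K$. Its increments are $O(3^K+\log(j+2))$, and

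$$|E\varphi(Z)-h(y)|\le\int_0^\infty\frac{dx}{L(-x)}\le\frac1{K-1}.$$

Now take a sequence of Bernoulli($u$) trials and an independent Poisson variable $N'$ of mean $n=N/2$. The number $Z$ of successes in the first $N'$ trials is Poisson($nu$). Let $a(j)$ be the conditional expectation of

$$n^{-1}(\varphi(Z)+Z\log n)\,1(N'\le N),$$

given $j$ successes in the first $N$ trials. This does not depend on $u$. The indicator changes the mean by an exponentially small amount, and $nh(u)=h(nu)+nu\log n$, so the first bound follows. Turning a random failure into a success changes $Z$ by at most one, which gives the second. ∎

Say that $k$ has *independent values* if, almost everywhere, it takes values in $V\cup\{0\}$, where $V\subset(0,\infty)$ is a Borel set linearly independent over $\mathbb Q$.

*Lemma 3 (Risk Bound, Independent Values):* If $k$ has compact support and independent values, then $R_k(N,w)\le C/(\lambda\log N)$.

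*Proof:* Let $b=\sup k$. For $v\in[0,b]^N$ put $G(v)=E\,a(B_1+\dots+B_N)$, with $B_j$ independent Bernoulli($v_j/b$). Consider

$$\tilde H=b\int G\big(k(s-x_1),\dots,k(s-x_N)\big)\,ds-\log b. \tag{1}$$

The integrand has mean $E\,a(\operatorname{Bin}(N,p*k(s)/b))$ and vanishes outside a fixed set of measure $Cw^{-d}$. By Lemma 2, the bias is at most $C/(\lambda\log N)$. Also $G$ is affine in each coordinate, with slope $O(N^{-0.9})$. So one sample affects $\tilde H$ by $O(N^{-0.9})$, and the standard deviation is $O(N^{-0.4})=O(1/(\lambda\log N))$.

It remains to write (1) as $\hat H_g$. By independence, summation is injective on sorted $N$-tuples from $V\cup\{0\}$. An injective Borel map between standard Borel spaces has a Borel image and inverse [8, Sec. 15]. Since $G$ is symmetric, on these tuples it is a bounded Borel function of $N^{-1}\sum_jv_j$, vanishing at zero. Multiply this function by $b$, extend it by zero, and subtract $u\log b$ to obtain $g(u)$. ∎

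A small calculation shows what goes wrong when values are dependent. If $Z_1,Z_2$ are independent Poisson variables with means $\alpha,\beta$, then $U=Eg(Z_1+2Z_2)$ satisfies $U_\beta=2U_\alpha+U_{\alpha\alpha}$ for every bounded $g$. The target $h(\alpha+2\beta)$ does not. Since errors at different $s$ could cancel in the integral, we need an identity of this kind that holds at all $s$ simultaneously.

Consider finite nonnegative measures $\nu$ with uniformly bounded supports and masses $|\nu|$. For a finite signed measure $\sigma$ on such a family, put

$$\Phi(z)=\int\exp\left(\int(z-1)\,d\nu\right)\sigma(d\nu).$$

We call $k$ *confounded* if some $\sigma$ has these two properties:

1. $\Phi(\zeta e^{-\theta k(s-\cdot)})=0$ for all $s$, all $\theta\ge0$, and all $0<\zeta\le1$.
2. For each $s$ in a set of positive measure, $\Phi(1+tk(s-\cdot))\ne0$ for some real $t$.

The next proof uses the two-prior method with Poisson sampling, as in [15]. Our priors need not be hard to distinguish from the full sample, because only the one-point marginals of $\hat p$ matter.

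*Lemma 4 (Bias Bound, Confounded Kernel):* If $k$ is confounded, then for every $g$

$$\sup_p|E_p\hat H_g-H(p*k_w)|\ge c\min(1,1/\lambda).$$

*Proof:* *Step 1: an entropy gap.* Property 1 implies that $\sigma$ has total mass zero. That property is preserved if a fixed, finite, compactly supported measure $\nu'$ is added to every $\nu$. We claim that some such $\nu'$ gives

$$\int H((\nu+\nu')*k)\,\sigma(d\nu)\ne0.$$

Suppose not. Take $\nu'=\epsilon\delta_x+v1(|y|\le r)dy$, with $\epsilon,v>0$, and differentiate twice in $\epsilon$:

$$\iint\frac{k(s-x)^2}{(\nu+\nu')*k(s)}\,ds\,\sigma(d\nu)=0.$$

The integrand is at most $k(s-x)/\epsilon$. Letting $r\to\infty$ and then $\epsilon\to0$ gives, for all $x$,

$$\int\Gamma_v(s)k(s-x)^2ds=0,\qquad\Gamma_v(s)\equiv\int\frac{\sigma(d\nu)}{v+\nu*k(s)}.$$

The function $\Gamma_v$ is integrable because $\sigma$ has mass zero. The Fourier transform of $k^2$ is analytic and not identically zero, so $\Gamma_v=0$ almost everywhere. Let $v$ run through the positive integers and expand in $1/v$. For almost every $s$, all moments of $\nu*k(s)$ under $\sigma$ must vanish. This contradicts property 2 and proves the claim.

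Add $\nu'$ and normalize the positive and negative parts of $\sigma$. We obtain two probability laws $\pi_\pm$ for $\nu$ with

$$\Delta\equiv E_+H(\nu*k)-E_-H(\nu*k)\ne0.$$

If $\Pi$ is a Poisson process with random intensity $\nu$, property 1 says that $(|\Pi|,\Pi*k(s))$ has the same law under $\pi_+$ and $\pi_-$. In particular, the mean masses have a common value $\bar m$.

*Step 2: the priors.* Fix a large spacing $L$, and let $M=\lfloor c_0\min(N,w^{-d})\rfloor$. Draw $M$ independent measures from $\pi_\pm$ and translate them by distinct points $y_j\in L\mathbb Z^d\cap[1/(4w),1/(2w)]^d$, obtaining $\nu_1,\dots,\nu_M$. For small $c_0=c_0(k,L)$ this is possible, their supports lie in $\mathcal X$, and their total mass is at most $N/2$. Put

$$\nu_0=(N-M\bar m)\delta_{y_0},\quad y_0=(1/w,\dots,1/w),\quad\mu=\sum_{j=0}^M\nu_j,\quad p=\mu/|\mu|.$$

Now let $\Pi$ have intensity $\mu$. By independence, $(|\Pi|,\Pi*k(s))$ still has the same law in the two cases. Take as priors the two laws of $p$ conditional on $|\Pi|=N$. Given $\mu$ and $|\Pi|=N$, the points are i.i.d. from $p$. Thus $\hat p(s)$ has the same law under both priors for every $s$. By Fubini's theorem, $\hat H_g$ has the same mean.

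*Step 3: the entropies.* Let $f_j=\nu_j*k$. From $\log(1+u)\le\sqrt u$ and the tail bound on $k$,

$$0\le\sum_jH(f_j)-H(\mu*k)\le\sum_{i\ne j}\int\sqrt{f_if_j}\le C\sum_{i\ne j}\sqrt{|\nu_i||\nu_j|}\,e^{-|y_i-y_j|^2/16}.$$

The terms involving $y_0$ sum to $o(1)$. Choose $L$ so that the others sum to at most $M|\Delta|/8$.

By Hoeffding's inequality, $|\mu|$ and $\sum_{j\ge1}H(f_j)$ are within $M^{2/3}$ of their means, except with probability $Ce^{-cM^{1/3}}$. Since $E|\mu|=N$ and $\operatorname{Var}|\mu|\le CN$, Chebyshev's inequality and Stirling's formula give $P(|\Pi|=N)\ge c/\sqrt N$. As $M\ge cN^{2/3}$, the exceptional probability remains smaller than any power of $1/N$ after conditioning.

We always have $H(\mu*k)=O(N\log N)$ and

$$H(p*k)=H(\mu*k)/|\mu|+\log|\mu|=O(\log N).$$

Outside the exceptional event, therefore,

$$\left|H(p*k)-\log N-\frac{H(f_0)}N-\frac MNE_\pm H(\nu*k)\right|\le\frac{M|\Delta|}{8N}+O\left(\frac{M^{2/3}\log N}{N}\right).$$

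The two prior means of $H(p*k)$ thus differ by at least $M|\Delta|/(2N)$. So some $p$ has bias of magnitude at least $M|\Delta|/(4N)$. ∎

We now take $d=1$. Being confounded is unaffected by dilating $k$, so in the next two lemmas we assume that $k$ is even and that $[-1/2,1/2]$ is the smallest interval carrying its mass. A *smooth polynomial* is a functional

$$P(z)=\sum_{j=0}^n\int\Lambda_j(x_1,\dots,x_j)\,z(x_1)\cdots z(x_j)\,dx,\qquad\Lambda_j\in C_c^\infty(\mathbb R^j),$$

where the term $j=0$ is a constant. Call $P$ a *relation* for $k$ if

$$P(e^{-\theta k(\cdot-s)})=0\quad(|s|\le2,\ \theta\ge0),\qquad P(1+tk)\ne0\ \text{ for some }t. \tag{2}$$

*Lemma 5 (From Relations to Priors):* A kernel with a relation is confounded.

*Proof:* Choose a smooth $\rho_0$ supported in $[-1,1]$ with $\int\rho_0=0$ and $\int\rho_0k\ne0$. Choose also a smooth probability density $\rho_1$ supported in $[3,4]$. Multiply the term of degree $j$ in $P$ by $(\int\rho_1z)^{n-j}\int\rho_0z$.

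For $z=e^{-\theta k(\cdot-s)}$, we have $\int\rho_1z=1$ when $|s|\le2$, and $\int\rho_0z=0$ otherwise. The $t$ in (2) is nonzero, since $P(1)=0$. We may therefore assume that $P$ is homogeneous, of a degree that we again call $n$, and that (2) holds for all $s$.

Expand the coefficient function of $P$ in products of the sines and cosines $e_1,e_2,\dots$ of a sufficiently large interval $I$, listed by frequency. Its coefficients $q_{m_1\dots m_n}$ decay faster than any power. Let $\xi_m$ be i.i.d. with a density in $C_c^\infty(-1,1)$, and define the positive measure

$$\nu(dx)=\Big(2+\sum_mm^{-2}\xi_me_m(x)\Big)1_I(x)\,dx.$$

Then

$$P(z)\,Ee^{\int z\,d\nu}=\sum q_{m_1\dots m_n}(m_1\cdots m_n)^2\,E\,\partial_{\xi_{m_1}}\cdots\partial_{\xi_{m_n}}e^{\int z\,d\nu}.$$

Integration by parts turns each expectation on the right into the integral of $e^{\int z\,d\nu}$ against a signed measure. The total variations are uniformly bounded, so the weighted sum of these measures converges to a finite signed measure $\sigma_0$. For $\sigma=e^{|\nu|}\sigma_0$ we get $\Phi(z)=P(z)Ee^{\int z\,d\nu}$. Property 1 follows from homogeneity, and property 2 from continuity in $s$ at zero. ∎

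Call $k$ *piecewise analytic* if its supporting interval splits into finitely many intervals, inside each of which $k$ agrees with a function analytic near the closure. It is a *staircase* if all these functions are constant. Its *heights* are then the distinct nonzero constants.

*Lemma 6 (Existence of Relations):* An even piecewise analytic kernel has a relation unless it is a staircase with rationally independent heights.

*Proof:* In both cases below, we use the two ends of the support to locate the center $s$.

*Staircases.* Dependent heights give two different multisets $(v_i)$ and $(v_i')$ of heights with equal sums. Choose points $a_i,a_i'$ interior to corresponding plateaus. Let $Z(a)$ be the average of $z$ against a smooth even probability density centered at $a$, of small radius $\delta$. Put

$$P(z)=\big(Z(-\tfrac12)-1\big)\big(Z(\tfrac12)-1\big)\Big(\prod Z(a_i)-\prod Z(a_i')\Big).$$

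For $z=e^{-\theta k(\cdot-s)}$, one of the first two factors vanishes if $|s|\ge\delta$, and the last vanishes if $|s|<\delta$. On the other hand, $P(1+tk)$ is a positive multiple of the nonzero polynomial $t^2[\prod(1+tv_i)-\prod(1+tv_i')]$.

*Other kernels.* We start from an identity valid at $s=0$. Localizing near $s=0$ introduces errors, which we remove by an iteration that tolerates a loss of derivatives, in the spirit of Nash and Moser [9].

*Step 1: the identity at the center.* Choose an open interval $I$ such that $k$ is analytic, with $k'\ne0$, near its closure. For $F\in C_c^\infty(I^2)$ write

$$[F]=\int F(x)\,e^{-\theta(k(x_1)+k(x_2))}dx.$$

In the coordinates $v_i=k(x_i)$, define $F_*dx=(\partial_{v_1}-\partial_{v_2})^2\chi(v)\,dv$, where $\chi$ is a smooth probability density compactly supported in $k(I)^2$. Integration by parts gives

$$[F_*]=0\ \text{ for all }\theta,\qquad\int F_*(x)k(x_1)k(x_2)\,dx=-2. \tag{3}$$

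Write $\|\cdot\|_m$ for the $C^m$ norm, and $\gamma_m=(m+2)^{C(m+1)}$ with $C$ large. Building $\chi$ from the usual function $e^{-1/x}$ ensures $\|F_*\|_m\le\gamma_m$ for all $m$.

*Step 2: localization.* For small $\ell>0$ put

$$W_{\ell,F}(z)=\iint\big(1-z(r-\tfrac12)\big)\big(1-z(r-\ell+\tfrac12)\big)F(x)\,z(x_1+r)\,z(x_2+r)\,dx\,dr.$$

This is invariant under translation of $z$. If $z=e^{-\theta k(\cdot-s)}$, only $s\le r\le s+\ell$ contributes.

For small $r>0$ write $k(r-\frac12)=k(\frac12-r)=\kappa+y(r)$, where $y$ is analytic and $y(0)=0$. Define three operators:

- $S_rF(x)=F(x_1-r,x_2-r)$.
- $T_uF$ is the density of the image of $F\,dx$ under $x_1\mapsto(k|_I)^{-1}(k(x_1)+u)$. Thus $[T_uF]=e^{-\theta u}[F]$.
- $Y_r=\int_0^{y(r)}T_u\,du$.

With $J=1-e^{-\theta\kappa}$ and $K=\theta e^{-\theta\kappa}$, we have

$$1-e^{-\theta(\kappa+y(r))}=J+K\int_0^{y(r)}e^{-\theta u}du.$$

Consequently

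$$W_{\ell,F}(e^{-\theta k})=\sum_{i=0}^2J^{2-i}K^i[A_i(\ell)F], \tag{4}$$

where

$$A_0=\int_0^\ell S_r\,dr,\qquad A_1=\int_0^\ell(Y_r+Y_{\ell-r})S_r\,dr,\qquad A_2=\int_0^\ell Y_rY_{\ell-r}S_r\,dr.$$

If $y$ vanishes to order $q$ at zero, the Taylor series of $A_i(\ell)$ begins with $c_i\ell^{1+iq}\,\mathrm{Id}$, where $c_i\ne0$ and $c_0=1$. All its Taylor coefficients are differential operators with analytic coefficients. If $y\equiv0$, then $\kappa>0$ and $A_1=A_2=0$; in that case retain only the index $0$ below.

Choose $\rho_i\in C_c^\infty(0,1)$ whose moments of order less than $1+iq$ vanish and whose moment of order $1+iq$ is $1/c_i$. Put $\rho_{i,\delta}(\ell)=\delta^{-2-iq}\rho_i(\ell/\delta)$. Integration against $\rho_{i,\delta}$ extracts the Taylor coefficient of order $1+iq$, divided by $c_i$, up to an error $O(\delta)$. Hence the operator matrix

$$(\mathbf A_\delta)_{ii'}=\int\rho_{i',\delta}(\ell)A_i(\ell)\,d\ell$$

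has a limit $\mathbf A$ as $\delta\to0$. This limit is upper triangular with identity diagonal, so $\mathbf A^{-1}$ is also a matrix of differential operators.

For vectors $\mathbf F$ supported in a fixed compact subset of $I^2$, Taylor's theorem gives an $m_0$ such that, for all $m$ and all small $\delta$,

$$\|(\mathrm{Id}-\mathbf A^{-1}\mathbf A_\delta)\mathbf F\|_m\le\delta\gamma_m\|\mathbf F\|_{m+m_0}. \tag{5}$$

To check the dependence on $m$, rescale the integrals defining $A_i$ to $[0,1]$. Then $A_i(\ell)F(x)$ is an average of terms $b(\ell,x)F(\phi(\ell,x))$, with $b,\phi$ analytic and uniformly bounded on a fixed complex neighborhood. Cauchy's estimates bound their derivatives of order $j$ by $C^{j+1}j!$. The product and chain rules produce at most $(m+2)^{O(m+1)}$ terms, which proves (5). The operator in (5) enlarges supports by at most $C\delta$.

*Step 3: iteration.* Let $\mathbf F^0=(F_*,0,0)$ if $\kappa>0$, and $\mathbf F^0=(0,0,F_*)$ if $\kappa=0$. For small $\epsilon>0$ set

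$$\delta_j=\epsilon e^{-j^2},\qquad\mathbf F^{j+1}=(\mathrm{Id}-\mathbf A^{-1}\mathbf A_{\delta_j})\mathbf F^j.$$

All supports stay in a fixed compact subset of $I^2$, since $\sum\delta_j=O(\epsilon)$. By (5),

$$\|\mathbf F^j\|_m\le\delta_0\cdots\delta_{j-1}\,\gamma_{m+jm_0}^{\,j+1}\le C_m\epsilon^je^{-j^3/4}. \tag{6}$$

Each derivative of $\rho_{i,\delta_j}$ is bounded by a fixed power of $1/\delta_j$. So

$$\Lambda(\ell,x)=\sum_{j,i}\rho_{i,\delta_j}(\ell)F_i^j(x)$$

converges in every $C^m$ and has compact support.

Define $P=\int W_{\ell,\Lambda(\ell,\cdot)}\,d\ell$, inserting a smooth compactly supported cutoff in $r$ that equals one on $[-3,3]$. The four arguments of $z$ are invertible affine coordinates for $(r,\ell,x)$, so $P$ is a smooth polynomial. The cutoff has no effect on (2).

The recursion telescopes to $\sum_j\mathbf A_{\delta_j}\mathbf F^j=\mathbf A\mathbf F^0$. By (4), for $|s|\le2$,

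$$P(e^{-\theta k(\cdot-s)})=\sum_iJ^{2-i}K^i[(\mathbf A\mathbf F^0)_i].$$

If $\kappa>0$, triangularity reduces this to $J^2[F_*]$. If $\kappa=0$, then $J=0$ and it equals $K^2[F_*]$. Both vanish by (3).

*Step 4: nontriviality.* The coefficient of $t^4$ in $W_{\ell,F}(1+tk)$ is

$$\omega_F(\ell)=\int_0^\ell(\kappa+y(r))(\kappa+y(\ell-r))\int F(x)k(x_1+r)k(x_2+r)\,dx\,dr.$$

Each fixed derivative of $\omega_F$ is $O(\|F\|_0)$, so $|\int\rho_{i,\delta}\omega_F|\le C\|F\|_0$ uniformly in small $\delta$. By (6), the terms $j\ge1$ contribute $O(\epsilon)$ to the coefficient of $t^4$ in $P(1+tk)$. By (3), as $\epsilon\to0$ the term $j=0$ tends to $-2\kappa^2$ if $\kappa>0$, and to $-2$ if $\kappa=0$. Thus $P$ is a relation once $\epsilon$ is small. ∎

The classification now follows.

*Theorem 7:* Let $k$ be an even, compactly supported, piecewise analytic probability density on $\mathbb R$. There are $c,C,N_0>0$ such that the following hold whenever $N\ge N_0$ and $Nw\le N^{1/3}$.

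(a) If $k$ is a staircase with rationally independent heights, then

$$c\min\left(1,\frac1{Nw\log N}\right)\le R_k(N,w)\le\frac C{Nw\log N}.$$

(b) In every other case,

$$c\min\left(1,\frac1{Nw}\right)\le R_k(N,w)\le\frac C{Nw}.$$

In particular, when $w$ is of order $1/N$, some sequence $\hat H_g$ is uniformly consistent in mean square for $H(p*k_w)$ if and only if $k$ is as in (a).

*Proof:* Part (b) combines Lemmas 1, 4, 5, and 6. The upper bound in (a) is Lemma 3.

The lower bound in (a) is inherited from the discrete problem. Restrict $p$ to $m\asymp1/w$ fixed atoms whose kernel translates have disjoint supports. Then $H(p*k_w)$ is $H(k_w)$ plus the Shannon entropy of the weights. By [15, Th. 1], every estimator of the latter has worst case root-mean-square error at least $c\min(1,m/(N\log m))$. This gives the claim, on treating $m\le N^2$ and $m>N^2$ separately. ∎

The loss in (b) comes from the form of the estimator. The statistic (1) has error $O(1/(\lambda\log N))$ for every bounded, compactly supported kernel; independence was needed only to compute it from $\hat p(s)$. Letting $g$ depend on $s$ does not help, since Lemma 4 matches the law of $\hat p(s)$ at each point.

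The lower bound also passes to product kernels in $\mathbb R^d$ with a factor of type (b), with $Nw^d$ in place of $Nw$. Place the measures $\nu$ on the corresponding axis. The remaining coordinates of $s$ then only rescale $\theta$ and $t$, so the product is confounded.

## III. Examples

The triangular, Epanechnikov, biweight, triweight, tricube, and cosine kernels all fall under Theorem 7(b). So does the Gaussian truncated at any fixed radius. An even staircase with two heights falls under (a) if their ratio is $\sqrt2$, and under (b) if it is $1.414$. The constants depend on the kernel, so this last distinction need not be visible at moderate $N$.

Continuity alone is no obstacle. The following category argument is of the kind used by Mycielski [10] to construct independent sets.

*Proposition 8 (Typical Continuous Kernels):* Give the even continuous probability densities supported in $[-1/2,1/2]$ the uniform metric. Every $k$ in a dense $G_\delta$ subset of this space has independent values. For these kernels, $R_k(N,w)\le C/(Nw\log N)$ when $Nw\le N^{1/3}$ and $N$ is large.

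*Proof:* Choose increasing compact nowhere dense sets $A_j\subset(0,1/2)$ whose union $A$ has full measure in that interval. For each $j$ and each nonzero integer vector $(m_1,\dots,m_n)$, consider the kernels satisfying

$$\sum_im_ik(x_i)\ne0\quad\text{for all }x_1,\dots,x_n\in A_j\text{ at mutual distances at least }1/j.$$

They form an open set, by compactness. To see that it is dense, cover $A_j$ by finitely many disjoint closed intervals in $(0,1/2)$, of arbitrarily small length below $1/j$. A small even perturbation makes a given kernel constant on these intervals, with positive, rationally independent values. Renormalizing preserves independence.

The space is complete, so the intersection of these open sets is a dense $G_\delta$. For $k$ in the intersection, $V=k(A)$ is $\sigma$-compact and rationally independent. Apply Lemma 3. ∎

The untruncated Gaussian has no endpoints with which to locate $s$. In two or more dimensions we can instead obtain a differential identity by counting, as in the theory of holonomic functions [16].

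*Proposition 9 (Gaussian Kernel):* Let $k$ be the standard Gaussian density on $\mathbb R^d$, $d\ge2$. For $\lambda=Nw^d\le N^{1/3}$ and large $N$,

$$c\min(1,1/\lambda)\le R_k(N,w)\le C/\lambda.$$

*Proof:* By Lemmas 1 and 4 and the remark on products, it suffices to show that $k$ is confounded when $d=2$. For $y=(y_0,y_1,y_2)\in\mathbb R^6$, consider the parallelogram with vertices $x_i=y_0+ay_1+by_2$, indexed by $i=(a,b)\in\{0,1\}^2$. Let $\phi=\sum n_ik(s-x_i)$.

*Step 1: a differential identity.* With $T=\theta k(s)e^{s\cdot y_0}$ and $U_j=e^{s\cdot y_j}$,

$$\theta\phi=T\sum n_{ab}U_1^aU_2^b\,e^{-|x_{ab}|^2/2}.$$

By induction, $e^{\theta\phi}\partial_y^\beta e^{-\theta\phi}$ is a polynomial in the five quantities $T,U_1,U_2,s_1,s_2$, of degree at most $|\beta|$ in each. Its coefficients lie in the integral domain of polynomials in $n$ with coefficients analytic in $y$. Those accompanying $T^j$ are homogeneous of degree $j$ in $n$.

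For large $m$ we have $\binom{m+6}6>(m+1)^5$, so the derivatives of order at most $m$ are linearly dependent over this domain. There is thus a nonzero operator

$$D_n=\sum_\beta c_\beta(n,y)\partial_y^\beta\quad\text{with}\quad D_ne^{-\theta\phi}=0\quad\text{for all }n,y,s,\theta.$$

Each linear equation for the $c_\beta$ has coefficients homogeneous of a single degree in $n$. We may therefore take all $c_\beta$ homogeneous of a common degree in $n$. Let $\Sigma(n,y,\xi)=\sum c_\beta\xi^\beta$, summed over the highest order present, be the principal symbol.

*Step 2: nontriviality.* Put $t_i=tk(s-x_i)$. Suppose that $D_n\prod(1+t_i)^{n_i}=0$ for all nonnegative integer $n$, all $y,s$, and all $t>0$. After division by the product, this is a polynomial identity in $n$. Its part of highest degree reads

$$\Sigma(n,y,\Xi(r,s))=0,\qquad r_i=\frac{n_it_i}{1+t_i}, \tag{7}$$

where

$$\Xi(r,s)=\Big(\sum r_{ab}(s-x_{ab}),\ \sum a\,r_{ab}(s-x_{ab}),\ \sum b\,r_{ab}(s-x_{ab})\Big).$$

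Fix $n$ with positive entries and $y$ with $y_1,y_2$ linearly independent, such that $\Sigma(n,y,\cdot)\not\equiv0$. Distinct exponentials are linearly independent over the polynomials in $s$. After clearing denominators, (7) therefore holds with $U_1,U_2$ as free variables. That is, it holds for every $s$ and all positive $t_i$ satisfying $t_{00}t_{11}=\omega t_{01}t_{10}$, where $\omega=e^{-y_1\cdot y_2}$.

Since $\Sigma$ is homogeneous in $\xi$, we may also rescale $r$. Writing $q_i=n_i/r_i$, we get $\Sigma(n,y,\Xi(r,s))=0$ for positive $r$ whenever

$$(\gamma q_{01}-1)(\gamma q_{10}-1)=\omega(\gamma q_{00}-1)(\gamma q_{11}-1)$$

has a root $\gamma>1/\min q_i$. The intermediate value theorem supplies one if $q_{00}$ is the strict minimum and $q_{01}q_{10}<\omega q_{00}q_{11}$. This describes a nonempty open set of $r$. Hence the polynomial $\Sigma(n,y,\Xi(r,s))$ vanishes for all $(r,s)$.

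However, the image of $\Xi$ contains an open set. Write $s=y_0+u_1y_1+u_2y_2$ and $(R_0,R_1,R_2,R_3)=\sum(1,a,b,ab)\,r_{ab}$. In the basis $y_1,y_2$,

$$\Xi=(R_0u_1-R_1,\ R_0u_2-R_2,\ R_1u_1-R_1,\ R_1u_2-R_3,\ R_2u_1-R_3,\ R_2u_2-R_2).$$

At $u=(1,2)$ and $R=(0,1,0,0)$ its differential is

$$(dR_0-dR_1,\ 2dR_0-dR_2,\ du_1,\ 2dR_1+du_2-dR_3,\ dR_2-dR_3,\ dR_2),$$

which is invertible. This forces $\Sigma(n,y,\cdot)\equiv0$, a contradiction.

*Step 3: the signed measure.* Form $D$ from $D_n$ by replacing each $n_i$ with $\alpha_i\partial/\partial\alpha_i$. Then

$$D\exp\Big(\sum\alpha_iz(x_i)\Big)=\sum_n\frac{\alpha^n}{n!}\,D_n\prod_iz(x_i)^{n_i}. \tag{8}$$

By Step 1, this vanishes for $z=\zeta e^{-\theta k(s-\cdot)}$. By Step 2, for some $z=1+tk(s-\cdot)$ it is nonzero at a point $(\alpha,y)$ with all $\alpha_i>0$.

Let $\chi$ be a smooth probability density supported sufficiently near that point, and let $D^*$ be the formal adjoint of $D$. Take $\sigma$ to be the image of $e^{\sum\alpha_i}(D^*\chi)\,d\alpha\,dy$ under $(\alpha,y)\mapsto\sum\alpha_i\delta_{x_i}$. Then $\Phi(z)$ is the integral of (8) against $\chi$. This gives property 1, and property 2 follows by continuity in $s$. ∎

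## IV. Conclusion

Undersmoothing succeeds in [12] because the value of a step-kernel estimate determines the weights that were summed to produce it. Among even, compactly supported, piecewise analytic kernels, this property is also necessary for uniformly consistent estimation by $\int g(\hat p)$ at widths of order $1/N$. For the usual continuous kernels in this class, bias correction at such widths must use more than the single number $\hat p(s)$, as (1) and the estimator of [6] do.

Our arguments do not decide the case of the untruncated Gaussian in one dimension, and we have not classified asymmetric kernels.

## References

[1] A. Antos and I. Kontoyiannis, "Convergence properties of functional estimates for discrete distributions," *Random Structures and Algorithms*, vol. 19, pp. 163–193, 2001.

[2] J. Beirlant, E. Dudewicz, L. Györfi, and E. van der Meulen, "Nonparametric entropy estimation: An overview," *Int. J. Math. Statist. Sci.*, vol. 6, pp. 17–39, 1997.

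[3] L. Devroye, L. Györfi, and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*. New York: Springer, 1996.

[4] Z. Goldfeld, K. Greenewald, J. Niles-Weed, and Y. Polyanskiy, "Convergence of smoothed empirical measures with applications to entropy estimation," *IEEE Trans. Inf. Theory*, vol. 66, pp. 4368–4391, 2020.

[5] P. Grassberger, "Finite sample corrections to entropy and dimension estimates," *Phys. Lett. A*, vol. 128, pp. 369–373, 1988.

[6] Y. Han, J. Jiao, T. Weissman, and Y. Wu, "Optimal rates of entropy estimation over Lipschitz balls," *Ann. Statist.*, vol. 48, pp. 3228–3250, 2020.

[7] J. Jiao, K. Venkat, Y. Han, and T. Weissman, "Minimax estimation of functionals of discrete distributions," *IEEE Trans. Inf. Theory*, vol. 61, pp. 2835–2885, 2015.

[8] A. Kechris, *Classical Descriptive Set Theory*. New York: Springer, 1995.

[9] J. Moser, "A new technique for the construction of solutions of nonlinear differential equations," *Proc. Nat. Acad. Sci. USA*, vol. 47, pp. 1824–1831, 1961.

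[10] J. Mycielski, "Independent sets in topological algebras," *Fund. Math.*, vol. 55, pp. 139–147, 1964.

[11] L. Paninski, "Estimating entropy on $m$ bins given fewer than $m$ samples," *IEEE Trans. Inf. Theory*, vol. 50, pp. 2200–2203, 2004.

[12] L. Paninski and M. Yajima, "Undersmoothed kernel entropy estimators," *IEEE Trans. Inf. Theory*, vol. 54, pp. 4384–4388, 2008.

[13] G. Szegő, *Orthogonal Polynomials*, 4th ed. Providence, RI: Amer. Math. Soc., 1975.

[14] G. Valiant and P. Valiant, "Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs," in *Proc. 43rd ACM Symp. Theory of Computing*, 2011, pp. 685–694.

[15] Y. Wu and P. Yang, "Minimax rates of entropy estimation on large alphabets via best polynomial approximation," *IEEE Trans. Inf. Theory*, vol. 62, pp. 3702–3720, 2016.

[16] D. Zeilberger, "A holonomic systems approach to special functions identities," *J. Comput. Appl. Math.*, vol. 32, pp. 321–368, 1990.
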